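# Scouting the Population: Optimally Competitive Online Learning for Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMABs) model the allocation of a limited budget among $N$ Markovian arms. When transitions are unknown, frequentist algorithms typically learn each arm separately, while Bayesian algorithms require a prior. We ask how close a learner with no prior can come to an oracle that is told all $N$ transition kernels and only has to discover which arm has which. We settle this question up to constants for large populations. With $S$ states, $T$ episodes and $N\ge T^{O(S^2)}$, our algorithm *ScoutWhittle* has regret within a factor
$$O\Big(\frac{\log T}{\log\log N}+\log\log T\Big)$$
of the oracle's **on every instance**, plus essentially the cost of one episode. Regret is measured against the true optimal policy under the hard budget, with no indexability or ergodicity assumption. The algorithm runs in polynomial time for fixed $S$. We prove that no learner achieves a smaller order, so a constant factor is impossible however many arms there are. We also show that the population size $T^{\Theta(S^2)}$ is necessary.

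## 1 Introduction

In a restless multi-armed bandit (Whittle 1988), a planner may act on $K$ of $N$ arms at each step, and every arm changes state whether or not it is chosen. Motivated by a maternal health program, Wang, Xu, Taneja, and Tambe (2023) studied this problem with unknown transitions. Their algorithm, UCWhittle, keeps a confidence set for each arm, and they bound its regret in a Lagrangian objective by $\tilde O(N\sqrt T)$.

In such programs the arms are numerous and each is seen only briefly. Much of the useful information therefore lies in the population. Arms may fall into a few types, or behavior that is free to observe may predict the response to a costly intervention. Separate confidence sets cannot use such structure, and a worst-case bound does not measure what is lost by ignoring it. A Bayesian learner can use it, but needs the right prior.

We therefore compare the learner, instance by instance, with the best learner that knows the arms up to relabeling. This is the benchmark of compound decision theory (Robbins 1951). The difficulty in an RMAB is that all arms age together. At episode $t$ no arm has been observed for more than $t$ episodes, yet the right way to explore may depend on features of the population that become visible only much later.

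**Main contributions.** Let
$$\rho(N,T)=\frac{\log T}{\log\log N}+\log\log T .$$
We present ScoutWhittle and prove that its regret is at most $O(\rho)$ times the oracle's, plus a small additive term (Theorem 6.4). Up to the same losses, it matches the Bayes-optimal regret for every exchangeable prior and the minimax regret of every symmetric class of instances. We prove a matching $\Omega(\rho)$ lower bound for all learners, using seven-state arms (Theorem 6.5). Finally, we show that smaller populations force a polynomial factor (Proposition 6.6).

The table summarizes the results for fixed $S\ge13$ and episode length $H\ge3$. It gives the worst case over budgets $K\ge N/T^2$, allowing an additive $O(K)$.

| Number of arms | Best achievable factor |
|---|---|
| $T^2\le N\le T^{cS^2}$, for a small constant $c$ | $\Omega(\sqrt T)$ |
| any $N\ge T^{150S^2}$ | $\Theta(\rho(N,T))$ |
| in particular, $N=T^{150S^2}$ | $\Theta(\log T/\log\log T)$ |
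| in particular, $N\to\infty$ | $\Theta(\log\log T)$ |

## 2 Background

**Offline planning for RMABs.** Exact planning is PSPACE-hard (Papadimitriou and Tsitsiklis 1999). Whittle's relaxation enforces the budget only in expectation, and it yields asymptotically optimal policies over finite horizons (Brown and Smith 2020). We apply it to arms whose state includes what has been learned about them.

**Online learning for RMABs.** Ortner et al. (2012), Wang, Huang, and Lui (2020), and Wang et al. (2023) give frequentist regret bounds under various observation models and benchmarks. Wu et al. (2026) bound the sample complexity of weakly coupled MDPs. These results do not compare the learner with the best learner for the population at hand. We know of no earlier guarantee of that kind for RMABs.

**Compound decisions and learning populations.** Oracles that know an instance up to permutation have been studied in estimation (Greenshtein and Ritov 2009; Orlitsky and Suresh 2015; Valiant and Valiant 2016). Han and Niles-Weed (2024) compare permuted samples with independent ones, and our Lemma 6.3 is a comparison of this kind under adaptive control. Adusumilli, Gu, and Tao (2026) study empirical Bayes methods for collections of adaptive experiments.

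Our extrapolation step builds on the Chebyshev method for populations of coins (Tian, Kong, and Valiant 2017; Vinayak et al. 2019). Our lower bound combines moment matching (see Wu and Yang 2020) with a halving adversary of the kind used in online covering (Alon et al. 2009).

**Frequentist versus Bayesian regret.** Thompson sampling has sublinear Bayesian regret in RMABs when the prior is known (Jung and Tewari 2019). Meta-learning methods estimate the prior from completed tasks (Kveton et al. 2021; Simchowitz et al. 2021). In our problem no task is completed before the end, and the factor $\rho$ is the cost of that restriction.

## 3 Restless Bandits and the Whittle Relaxation

An instance is a list $\boldsymbol P=(P_1,\dots,P_N)$ of arbitrary kernels $P_i(s,a,s')$ on $S\ge2$ states and actions $\{0,1\}$. An episode has $H$ steps and starts with all arms in a fixed state. At step $h$ the learner pulls at most $K$ arms, collects a known reward $R_h(s,a)\in[0,1]$ from every arm, and observes every arm's next state. Arms move independently given the actions.

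Discounting can be absorbed into $R_h$. Arm-specific initial states can be modeled with one extra state and one extra step. Let $V^\star(\boldsymbol P)$ be the optimal expected reward of one episode when $\boldsymbol P$ is known. Logarithms are natural, and we write
$$\alpha=K/N,\qquad \varepsilon=T^{-4},\qquad D=(TH+1)^{2S^2},\qquad Y=(2S)^H .$$

### 3.1 Single-Arm Policies

A *prior* $G$ is a distribution over kernels. A *single-arm policy* $\sigma$ chooses randomized actions from one arm's own history, across episodes. Suppose the arm's kernel is drawn once from $G$. Let $r_l(\sigma,G)$ be its expected reward in episode $l$, and let $c_{l,h}(\sigma,G)$ be the probability of a pull at step $h$ of that episode.

Let $\mathrm{dist}_n(G,G')$ be the supremum over $\sigma$ of the total variation distance between the laws of the first $n$ episodes under $G$ and under $G'$.

### 3.2 Relaxation with a Frozen Tail

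A *plan* $(j,\sigma)$ for $m\ge j$ episodes runs $\sigma$ for $j$ episodes. It then repeats episode $j$ another $m-j$ times, each time resetting the memory of $\sigma$ to its contents after episode $j-1$. For $n\le m$, define
$$\mathcal W(G,n,m):\qquad \max_{1\le j\le n,\ \sigma}\ \sum_{l\le j}r_l(\sigma,G)+(m-j)\,r_j(\sigma,G)$$
$$\text{subject to}\quad c_{l,h}(\sigma,G)\le\alpha+2\varepsilon\quad\text{for all } l\le j,\ h\le H .$$
The posterior of an arm depends only on its counts of transitions $(s,a,s')$. So for each $j$ this is an occupancy-measure linear program on at most $SD$ pairs of a state and a count vector. The passive policy is always feasible.

## 4 Problem Statement: Competing with the Population Oracle

A learner $\mathcal A$ interacts with the same unknown instance for $T$ episodes.

**Definition 4.1 (Frequentist regret).** $\mathrm{Reg}_{\mathcal A}(\boldsymbol P,T)$ is $TV^\star(\boldsymbol P)$ minus the expected total reward of $\mathcal A$.

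**Definition 4.2 (Oracle regret).** Let $\boldsymbol P_\pi$ be the instance relabeled by a permutation $\pi$. Then
$$\mathrm{Reg}^\star(\boldsymbol P,T)=\min_{\mathcal A}\frac1{N!}\sum_\pi \mathrm{Reg}_{\mathcal A}(\boldsymbol P_\pi,T).$$

The minimizing learner may depend on $\boldsymbol P$ and has unlimited computation. Three facts follow directly from the definition.

- Every learner that treats the arms symmetrically has regret at least $\mathrm{Reg}^\star$ on every instance.
- Under any exchangeable prior on instances, $\mathbb E\,\mathrm{Reg}^\star$ is at most the Bayes-optimal regret.
- On any class closed under relabeling, $\mathrm{Reg}^\star$ is at most the minimax regret of the class.

A bound in terms of $\mathrm{Reg}^\star$ therefore gives all three comparisons at once.

## 5 ScoutWhittle: Planning with a Learned Population

Let $G$ be the empirical distribution of $P_1,\dots,P_N$. The algorithm learns $G$ from a vanishing fraction of the arms, called *scouts*, and uses the estimate to plan how the other arms explore.

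### 5.1 Confidence Bounds for the Population

Let $z$ be a vector of transition counts with total $nH$, where $1\le n\le T$. There are at most $D$ such vectors. Under $(\sigma,G)$, the first $n$ episodes have counts $z$ with probability $w_\sigma(z)\mu_G(z)$. Here
$$\mu_G(z)=\int\prod_{s,a,s'}P(s,a,s')^{z(s,a,s')}\,dG(P),$$
and $w_\sigma(z)$ sums, over histories with counts $z$, the product of the action probabilities of $\sigma$.

The factor $w_\sigma(z)$ does not involve $G$. We can thus compute $w(z)=\max_\sigma w_\sigma(z)$ and a maximizer $\sigma_z$ in advance. This is a backward induction over states and counts that sums over next states and maximizes over actions.

We draw disjoint, uniformly random groups of $\lceil\sqrt N\rceil$ scouts, one group for each $z$. Group $z$ runs $\sigma_z$ for $n$ episodes and is passive afterwards. Let $\hat f(z)$ be the fraction of the group that obtains counts $z$, and let $\delta=1/\lceil N^{1/5}\rceil$.

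A *fit at time $t$* is a prior $\hat G$, supported on kernels whose entries are multiples of $1/N$, such that
$$|w(z)\mu_{\hat G}(z)-\hat f(z)|\le2\delta\qquad\text{for all $z$ with total $tH$.}$$
Finding a fit is a linear program of size $(NTH)^{O(S^2)}$.

### 5.2 Lookahead

A fit at time $t$ can predict more than $t$ episodes. We will show that it is accurate for
$$\psi(t)=t\cdot\max\Big\{1,\Big\lfloor \frac{c_0\min(t,\log N)}{\log T}\Big\rfloor\Big\}$$
episodes, where $c_0=1/(1000Y^4)$.

### 5.3 ScoutWhittle Algorithm

**Algorithm 1.** The input is a schedule $1=t_0<t_1<\dots<t_Q=T$.

1. If $\alpha<2\varepsilon$, never pull. Otherwise start the scouts, and leave all other arms passive in episode 1.
2. For each stage $k=1,\dots,Q$, put $t=t_{k-1}$ and $m=t_k-t$.
   - Find a fit $\hat G$ at time $t$.
   - Solve $\mathcal W(\hat G,\min\{\psi(t),m\},m)$ to obtain a plan.
   - Each non-scout, independently with probability $\beta=\frac{\alpha-2\varepsilon}{\alpha+3\varepsilon}$, runs the plan from a blank memory for the next $m$ episodes. The other non-scouts stay passive.
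3. If no fit exists, or if a step requests more than $K$ pulls, make all arms passive from that step on.

The algorithm always respects the budget and runs in time $(NTH)^{O(S^2)}$. The *default schedule* is
$$t_k=\min\{T,\ t_{k-1}+L\psi(t_{k-1})\},$$
where $L=\lceil\sqrt{\log T}\rceil$ if $\log N\le\log^3T$, and $L=1$ otherwise.

## 6 Regret Analysis

Section 6.1 bounds the regret of ScoutWhittle. Sections 6.2 and 6.3 show that its factor and its population requirement are both necessary. Appendix B contains the complete proofs.

### 6.1 Regret Bound on Every Instance

In this subsection, $T$ exceeds a constant depending only on $S$ and $H$, and $N\ge T^{150S^2}$.

**Proposition 6.1 (Confidence bound).** With probability at least $1-\varepsilon$, the following holds for all $t\le T$: a fit at time $t$ exists, and every such fit has $\mathrm{dist}_t(G,\hat G)\le N^{-1/6}$.

**Lemma 6.2 (Extrapolation).** If $t\le T$ and $\mathrm{dist}_t(G,G')\le N^{-1/6}$, then $\mathrm{dist}_{\psi(t)}(G,G')\le\varepsilon$.

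The oracle can coordinate arms and identify them by elimination. The next lemma shows that this gives it little beyond a single-arm policy.

**Lemma 6.3 (Decoupling).** Run any learner on a uniformly relabeled instance, and record the $T$-episode history of a uniformly random arm. For some single-arm policy $\sigma^\circ$, the law of this history is within total variation $\varepsilon$ of its law under $(\sigma^\circ,G)$.

**Theorem 6.4 (Competitive regret).** There is an absolute constant $C$ such that the following hold for every budget $K$ and every instance $\boldsymbol P$.

(a) With the default schedule, ScoutWhittle has regret at most
$$C\rho(N,T)\,\mathrm{Reg}^\star(\boldsymbol P,T)+KH^2+N/T^2 .$$

(b) Suppose $\log N\ge\log^3T$. With the schedule that doubles up to $\lceil T/\log T\rceil$ and then jumps to $T$, its regret is at most
$$\mathrm{Reg}^\star(\boldsymbol P,T)+\sum_{k\ge0:\ 2^k\le T/\log T}\mathrm{Reg}^\star(\boldsymbol P,2^k)+KH^2+N/T^2 .$$

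Part (b) gives the factor $1+o(1)$ whenever the oracle's regret grows polynomially, meaning $\mathrm{Reg}^\star(\boldsymbol P,t)\le A(t/T)^b\,\mathrm{Reg}^\star(\boldsymbol P,T)$ for all $t\le T$ and fixed $A,b>0$.

*Proof sketch.* In each stage, one feasible plan imitates the oracle as far as the fit can predict and then freezes one of the oracle's good episodes. Imitation costs at most $\mathrm{Reg}^\star$ per stage. The frozen tails are charged to disjoint parts of the oracle's run and together cost at most $2L\,\mathrm{Reg}^\star$. The default schedule has $Q+2L=O(\rho)$.

### 6.2 A Matching Lower Bound

**Theorem 6.5 (Lower bound).** There are absolute constants $c,T_0>0$ with the following property. Let $S\ge7$, $H\ge2$, $T\ge T_0$ and $N\ge T^2$. There are a reward function and a budget $K\ge N/T$ such that every learner $\mathcal A$ has an instance with
$$\mathrm{Reg}_{\mathcal A}(\boldsymbol P,T)\ge c\,\rho(N,T)\big(\mathrm{Reg}^\star(\boldsymbol P,T)+K\big).$$

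*Proof sketch.* Responsive arms are rare and costly to find. Each arm carries a readable $M$-bit label and may have defects at $M=\Theta(\rho)$ scales. A free signal eventually reveals the defect at scale $k$, but only if the label agrees with a secret string in its first $k$ bits. The oracle searches once, among arms whose label is the secret. Moment matching hides bit $k+1$ of the secret until after scale $k$ has become costly. The learner therefore wastes half of its search at every scale.

### 6.3 Small Populations

**Proposition 6.6.** Fix $S\ge13$ and $H\ge3$, and let $n=\lfloor(S-3)/2\rfloor$. Let $T$ be large, let $T^2\le N\le\lfloor T^{1/8}\rfloor^{n(n-1)}$, and let $K=\lfloor N/(4T)\rfloor$. For a suitable reward function, every learner has an instance with regret at least $\frac19\sqrt T\,(\mathrm{Reg}^\star+K)$.

## 7 Conclusion

For a large restless bandit, ignorance of the population costs a factor $\Theta(\log T/\log\log N+\log\log T)$ in regret. ScoutWhittle attains this factor on every instance, under the hard budget and against the true optimum. A frequentist learner can thus nearly match Bayesian learners with all exchangeable priors at once. The remaining gap cannot be closed by adding arms.

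## Appendix A: Limitations

The results are theoretical, and we report no experiments. The constants are not optimized, and the required population is far larger than those of deployed programs. Proposition 6.6 shows that an exponent of order $S^2$ is unavoidable for arbitrary populations. The proof of Theorem 6.5 uses seven states and a budget $K=N/T^{o(1)}$. We do not determine the best factor for two-state arms or for a fixed ratio $K/N$.

## Appendix B: Full Proofs

In B.1–B.4, the standing assumptions give $D\le T^{4S^2}$ and at most $D\lceil\sqrt N\rceil\le\varepsilon N$ scouts.

### B.1 Confidence Bound (Proposition 6.1)

Fix $z$ and let $g=\lceil\sqrt N\rceil$. Let $\phi_i(\lambda)$ be the moment generating function of the indicator that arm $i$ obtains counts $z$ under $\sigma_z$. The moment generating function of $g\hat f(z)$ is the average of $\prod_{i\in I}\phi_i$ over all sets $I$ of size $g$. By Maclaurin's inequality, it is at most $(N^{-1}\sum_i\phi_i)^g$. This is the moment generating function of a binomial variable with success probability $w(z)\mu_G(z)$.

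Hoeffding's bound therefore applies. Except with probability $2De^{-2g\delta^2}\le\varepsilon$, we have $|\hat f(z)-w(z)\mu_G(z)|\le\delta$ for all $z$.

Assume this event. Rounding all kernels to the grid changes the probability of any event by at most $THS/N\le\delta$, so a fit exists. For any fit and any $\sigma$, the total variation distance over $t$ episodes equals
$$\tfrac12\sum_{z\text{ of total }tH}w_\sigma(z)\,|\mu_G(z)-\mu_{\hat G}(z)|\le\tfrac32D\delta\le N^{-1/6}.\qquad\square$$

### B.2 Extrapolation (Lemma 6.2)

We need unbiased estimators of the Chebyshev polynomials $\mathsf T_k$. A bound of the following form is due to Vinayak et al. (2019). We include a short proof.

**Lemma B.1.** If $\nu\ge1$ and $0\le k\le\nu/2$, then $\mathsf T_k(2p-1)$ has an unbiased estimator from $\nu$ coins of bias $p$ whose absolute value is at most $(2\nu+1)e^{k^2/\nu}$.

*Proof.* Write $p=\cos^2(\varphi/2)$, so that $\mathsf T_k(2p-1)=\cos k\varphi$. Let $\mathcal K_l(x)$ be the coefficient of $u^l$ in $(1-u)^x(1+u)^{2\nu-x}$. Take real parts in
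$$e^{ik\varphi}=(\cos\tfrac\varphi2+i\sin\tfrac\varphi2)^{\nu+k}(\cos\tfrac\varphi2-i\sin\tfrac\varphi2)^{\nu-k}$$
to get $\cos k\varphi=\sum_j(-1)^j\mathcal K_{2j}(\nu-k)\,p^{\nu-j}(1-p)^j$. On seeing $j$ tails, output $(-1)^j\mathcal K_{2j}(\nu-k)/\binom\nu j$. This estimator is unbiased.

Krawtchouk orthogonality states that $\sum_x\binom{2\nu}x\mathcal K_l(x)^2=4^\nu\binom{2\nu}l$. Vandermonde's identity and log-concavity give $\binom{2\nu}{2j}\le(\nu+1)\binom\nu j^2$. So the squared output is at most
$$\frac{(\nu+1)4^\nu}{\binom{2\nu}{\nu-k}}\le(2\nu+1)^2\prod_{l=1}^k\Big(1+\frac k{\nu-k+l}\Big)\le(2\nu+1)^2e^{2k^2/\nu}.\qquad\square$$

*Proof of Lemma 6.2.* Let $n=\psi(t)$. The case $n=t$ is immediate. Otherwise
$$2\le n/t\le c_0\min(t,\log N)/\log T. \tag{1}$$
Fix a policy $\sigma$ and an event concerning the first $n$ episodes. Let $F(P)$ be its probability under kernel $P$. We must show $|\int F\,d(G-G')|\le\varepsilon$.

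**Reduction to coins.** There are $Y$ possible trajectories $y$ of one episode, each a sequence of actions and next states. Let $p_y(P)$ be the product of the transition probabilities along $y$. Playing the actions of $y$ for one episode, and checking whether $y$ occurs, produces a coin of bias $p_y$.

Conversely, such coins can simulate $\sigma$. In one trial, choose $y$ uniformly and toss a $p_y$-coin. On heads, accept $y$ with probability equal to the product of the action probabilities of $\sigma$ along $y$, given the episodes accepted so far. A trial succeeds with probability $1/Y$, and an accepted trajectory has the correct law.

Use $m=2Yn$ trials, and output zero if fewer than $n$ succeed. By Chernoff's bound and (1), this happens with probability at most $e^{-n/4}\le T^{-5}$. Hence
$$|F(P)-\tilde F(p(P))|\le T^{-5},$$
where $\tilde F(p)$ is the expectation of a $[0,1]$-valued function of $m$ independent coins of each bias $p_y$. In particular, $\tilde F$ is a polynomial of degree at most $m$ in each variable.

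**Decay of coefficients.** Substitute $p_y=\cos^2(\varphi_y/2)$. For complex $\varphi_y$ we have $|p_y|+|1-p_y|=\cosh(\operatorname{Im}\varphi_y)$. Therefore $|\tilde F|\le\exp(m\|\operatorname{Im}\varphi\|_2^2/2)$. Shifting the contour by $-ik/m$ bounds the Fourier coefficient at $k\in\mathbb Z^Y$ by $|f_k|\le e^{-\|k\|_2^2/(2m)}$. As $\tilde F$ is even in each $\varphi_y$,
$$\tilde F(p)=\sum_{\|k\|_\infty\le m}f_k\prod_y\mathsf T_{|k_y|}(2p_y-1).$$
Since $n\le T^2$, the sum has at most $T^{3Y}$ terms. Put $k_0^2=2m(3Y+5)\log T$. The terms with $\|k\|_\infty>k_0$ total at most $T^{-5}$ in absolute value on $[0,1]^Y$.

**Low-degree terms.** Let $\nu=\lfloor t/Y\rfloor\ge t/(2Y)$. By (1), $k_0^2\le32Y^2c_0\,t\min(t,\log N)$. The choice of $c_0$ then gives
$$k_0\le\nu/2,\qquad Yk_0^2/\nu\le\tfrac1{12}\log N .$$
In $t$ episodes we can generate $\nu$ independent coins of each bias. By Lemma B.1, each remaining product of Chebyshev polynomials is the expectation of a $t$-episode statistic bounded by $T^YN^{1/12}$. Its integrals under $G$ and $G'$ differ by at most $2T^YN^{1/12}N^{-1/6}$.

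Adding the three errors,
$$\Big|\int F\,d(G-G')\Big|\le4T^{-5}+2T^{4Y}N^{-1/12}\le\varepsilon,$$
because (1) implies $N\ge T^{2000Y^4}$. $\square$

### B.3 Decoupling (Lemma 6.3)

Give each arm, for each pair $(s,a)$, a tape of $TH$ independent next states, read in order. The *type* of an arm is the vector of symbol counts on its tapes. There are at most $D$ types. Let $\mathbb P$ be the law of all tapes under a uniform relabeling. Let $\mathbb P_0$ be their law when the kernels are drawn independently from $G$.

**Relative entropy.** Under either law, the probability of an array of tapes depends only on its empirical distribution of types $\hat\gamma$. So $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ equals the divergence between the two laws of $\hat\gamma$.

Let $\gamma$ be the law of one type under $G$. The method of types (Cover and Thomas 2006, Theorem 11.1.4) gives $\mathbb P_0(\hat\gamma)\ge(N+1)^{-D}e^{-N\,\mathrm{KL}(\hat\gamma\|\gamma)}$. Under $\mathbb P$, each $N\hat\gamma(v)$ is a sum of independent indicators, with mean $N\gamma(v)$ and variance at most $N\gamma(v)$. Hence $N\,\mathbb E\,\mathrm{KL}(\hat\gamma\|\gamma)\le N\,\mathbb E\,\chi^2(\hat\gamma\|\gamma)\le D$. It follows that
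$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\mathbb E_{\mathbb P}[-\log\mathbb P_0(\hat\gamma)]\le\kappa:=D\,(1+\log(N+1)).$$

**The single-arm policy.** Let $\Lambda$ be the law, under $\mathbb P$, of a random arm's own history. Define $\sigma^\circ(a\mid x)=\Lambda(a\mid x)$ for each partial history $x$. Let $p_G(\cdot\mid x,a)$ be the posterior predictive law of the next state under $G$. Let $A(x,a)$ be the set of states to which $\Lambda(\cdot\mid x,a)$ gives more mass than $p_G(\cdot\mid x,a)$ does. Define
$$X=\sum_{\text{arms}}\ \sum_{\text{steps}}\Big(\mathbf 1\{s'\in A(x,a)\}-p_G\big(A(x,a)\mid x,a\big)\Big),$$
where $(x,a,s')$ are the arm's history, action and next state.

Then $\mathbb E_{\mathbb P}X/N$ is the sum over steps of the expected total variation distance between the two next-state laws. By step-by-step coupling, it bounds the distance in the lemma.

Under $\mathbb P_0$, the kernels remain independent given the past, and each posterior depends only on that arm's history. Revealing transitions one at a time, $X$ is a sum of $NTH$ martingale differences, each with conditional range at most 1. So $\mathbb E_{\mathbb P_0}e^{\lambda X}\le e^{\lambda^2NTH/8}$. The entropy inequality $\lambda\mathbb E_{\mathbb P}X\le\kappa+\log\mathbb E_{\mathbb P_0}e^{\lambda X}$, optimized over $\lambda>0$, gives
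$$\mathbb E_{\mathbb P}X/N\le\sqrt{TH\kappa/(2N)}\le\varepsilon.\qquad\square$$

### B.4 Regret Bound (Theorem 6.4)

Within an episode, couple each arm with a passive copy until its first pull. This shows that
$$\text{an arm's expected gain over passive play in an episode}\ \le\ H\cdot\Pr(\text{it is pulled in that episode}). \tag{2}$$
Passive play thus has regret at most $KH^2$ per episode. If $\alpha<2\varepsilon$, the total is at most $2\varepsilon NTH^2\le N/T^2$. So assume $\alpha\ge2\varepsilon$.

Consider first a run in which the budget is not enforced. Condition on the scouts and their observations, and assume the event of Proposition 6.1. All plans are then fixed, and the non-scouts evolve independently. By Lemma 6.2, each fit is within $\varepsilon$ of $G$ up to the depth $n=\min\{\psi(t),m\}$ used in its stage.

**The budget.** Each chosen policy has $c_{l,h}(\sigma,G)\le\alpha+3\varepsilon$, and frozen episodes have the same marginal law as episode $j$. At any step the non-scouts therefore request at most $\beta N(\alpha+3\varepsilon)=K-2\varepsilon N$ pulls in expectation. The scouts request at most $\varepsilon N$. By Hoeffding's inequality, the budget is ever exceeded with probability at most $THe^{-2\varepsilon^2N}\le\varepsilon$.

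**One stage.** Take any comparison learner. Let $\Delta_l\ge0$ be its expected regret in episode $l$ on the uniformly relabeled instance. Lemma 6.3 gives $\sigma^\circ$ with
$$c_{l,h}(\sigma^\circ,G)\le\alpha+\varepsilon,\qquad Nr_l(\sigma^\circ,G)\ge V^\star-\Delta_l-\varepsilon NH .$$
Hence $(j,\sigma^\circ)$ is feasible in $\mathcal W(\hat G,n,m)$ for every $j\le n$. Besides the loss $\varepsilon NH$ above, each episode incurs three further losses.

- Passing from $G$ to $\hat G$ and back loses at most $2\varepsilon NH$.
- By (2), running the plan only with probability $\beta$ loses at most $(1-\beta)NH^2(\alpha+3\varepsilon)=5\varepsilon NH^2$.
- Excluding the scouts loses at most $\varepsilon NH$.

So for every $j\le n$, the expected regret of the stage is at most
$$\sum_{l\le j}\Delta_l+(m-j)\Delta_j+9\varepsilon NH^2m. \tag{3}$$

Episode 1 costs at most $KH^2+\varepsilon NH$. The two failure events cost at most $2\varepsilon NTH$. Together with the last terms of (3), these total at most $KH^2+11\varepsilon NTH^2\le KH^2+N/T^2$. It remains to sum the first two terms of (3).

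**Part (a).** Use the optimal comparison learner, so that $\sum_{l\le T}\Delta_l=\mathrm{Reg}^\star(\boldsymbol P,T)$. Let $\psi_k=\psi(t_{k-1})$. Stage $k$ has length $m\le L\psi_k$.

If $m\le\psi_k$, take $j=m$. Otherwise take the $j\in(\psi_k/2,\psi_k]$ with the smallest $\Delta_j$, which gives
$$(m-j)\Delta_j\le2L\sum_{\psi_k/2<l\le\psi_k}\Delta_l .$$
Every nonfinal stage at least doubles $t$, and $\psi(t)/t$ is nondecreasing. So $\psi_{k+1}\ge2\psi_k$, and these windows are disjoint. The total is at most $(Q+2L)\,\mathrm{Reg}^\star(\boldsymbol P,T)$.

If $\log N\le\log^3T$, every nonfinal stage multiplies $t$ by at least $\sqrt{\log T}$. Then $Q+2L=O(\log T/\log\log T)=O(\rho)$.

Otherwise $L=1$, and $O(\log\log T)$ stages bring $t$ to $\log^3T$. From then on $x=\min(t,\log N)\ge\log^3T$, so each nonfinal stage multiplies $t$ by at least $c_0x/\log T\ge\sqrt x$. There are $O(\log\log T)$ such stages with $x=t$, and $O(\log T/\log\log N)$ with $x=\log N$. Again $Q+2L=O(\rho)$.

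**Part (b).** Here $\psi(\lceil T/\log T\rceil)\ge T$, so every stage has $m\le\psi(t)$. Apply (3) with $j=m$ and the comparison learner that is optimal for horizon $m$. The first two terms then equal $\mathrm{Reg}^\star(\boldsymbol P,m)$, which is nondecreasing in $m$. Summing over the stages proves the claim. $\square$

### B.5 Lower Bound (Theorem 6.5)

**Lemma B.2 (Hidden parity).** Let $m\ge1$ and $[x_0,x_0+m\eta]\subseteq[\frac14,\frac34]$. Draw $\xi\sim\mathrm{Bin}(m,\frac12)$ conditioned on its parity, and toss $n$ coins of bias $x_0+\eta\xi$. The laws of the tosses for even and for odd $\xi$ are identical if $m>n$. In all cases they are within total variation $(2\eta\sqrt{mn})^m$.

*Proof.* Let $\Pi_x$ be the law of $n$ coins of bias $x$. The distance equals
$$2^{-m}\Big\|\sum_i(-1)^i\binom mi\Pi_{x_0+i\eta}\Big\|_1\le(\eta/2)^m\sup_{x\in[1/4,3/4]}\|\partial_x^m\Pi_x\|_1 .$$
We have
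$$\partial_x^m\Pi_x(\omega)=m!\,\Pi_x(\omega)\sum_{|I|=m}\ \prod_{i\in I}\frac{\omega_i-x}{x(1-x)},$$
which vanishes for $m>n$. The products are orthogonal under $\Pi_x$, with second moments at most $(16/3)^m$. By Cauchy–Schwarz, $\|\partial_x^m\Pi_x\|_1\le m!\binom nm^{1/2}(16/3)^{m/2}\le(16mn/3)^{m/2}$. $\square$

**Parameters.** Throughout, $T$ is sufficiently large. Set
$$M=\lfloor\rho/20\rfloor,\qquad B=\lceil8\cdot4^M\log T\rceil,\qquad K=\Big\lfloor\frac N{32\cdot2^MB}\Big\rfloor,\qquad b_0=B^6 .$$
For $k=1,\dots,M$, set
$$m_k=\min\{b_{k-1}+1,\lceil3\log N\rceil\},\qquad \eta_k=\frac1{8m_k\sqrt{b_{k-1}}},$$
$$a_k=\lceil32\eta_k^{-2}\log T\rceil,\qquad b_k=3Ma_k,\qquad \theta_k=B/a_k .$$

We first check that $b_M\le T$. We have $\log b_0\le9M+7\log\log T$ and
$$b_k\le m_k^2b_{k-1}\log^3T\le\min\{b_{k-1}(\log N)^6,\ b_{k-1}^4\}.$$

- If the first term of $\rho$ is the larger one, then $M\le\log T/(10\log\log N)$. So $\log b_M\le\log b_0+0.6\log T\le\log T$.
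- Otherwise $M\le\frac1{10}\log\log T$. So $\log b_M\le4^M\log b_0\le\log T$.

In particular $B^6\le T$, and so $K\ge N/T\ge T$. Also $\sum_k\theta_k\le\frac14$. Finally, $m_{k+1}\eta_{k+1}=1/(8\sqrt{b_k})\le\eta_k/8$, which gives
$$\sum_{j>k}m_j\eta_j\le\eta_k/7. \tag{4}$$

**The random instance.** Draw a uniform secret $u\in\{0,1\}^M$. Given $u$, the arms are independent and identically distributed. Each arm independently draws:

- a uniform label $\ell\in\{0,1\}^M$;
- a bit $v\sim\mathrm{Bern}(1/B)$, and we call the arm *responsive* if $v=1$;
- defects $d_1,\dots,d_M\sim\mathrm{Bern}(1/(2M))$.

The arm is *$k$-matched* if $\ell$ and $u$ agree in their first $k$ bits. It then draws independent digits $\xi_k\sim\mathrm{Bin}(m_k,\frac12)$. Digit $\xi_k$ is conditioned to be odd if the arm is $k$-matched and $d_k=1$, and to be even otherwise. Put
$$q=v\Big(\frac12-\sum_kd_k\theta_k\Big),\qquad x=\frac14+\sum_k\eta_k\xi_k\in\Big[\frac14,\frac34\Big].$$

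The states are *start*, *good*, *bad*, and four absorbing states indexed by two bits. The reward is 1 in *good* and 0 elsewhere.

From *start*, a pull leads to *good* with probability $q$, and in all other cases the arm moves to *bad*. From *good* or *bad*, under either action, the arm moves to an absorbing state given by two independent coins. The *label coin* has bias $\ell/2^M$, with $\ell$ read as an integer. The *signal coin* has bias $x$.

Additional states and steps change nothing. Only pulls at the first step matter, and "pull" refers to these below. We draw in advance, for each arm, the outcomes of its successive pulls.

Define the *shortfall* of an episode as $K/2-\sum_{i\text{ pulled}}q_i\ge0$. We always have $V^\star\le K/2$, with equality if at least $K$ arms are responsive and free of defects. Each arm has both properties with probability at least $1/(2B)$. By Chernoff's bound, equality fails with probability at most $e^{-K}$. So a learner's expected regret lies between its expected total shortfall minus 1 and its expected total shortfall.

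**Step 1: the oracle has regret $O(BK)$.** Consider the following learner, which knows $u$.

1. Stay passive for $B$ episodes and estimate the labels.
2. During the next $16B$ episodes, pull once each of the first $16BK$ arms with estimated label $u$, or all of them if there are fewer. Keep those that reach *good*.
3. In each later episode, pull the first $K$ kept arms. After episode $a_k$, estimate $\xi_k$ and discard the arms for which it is odd.

By Hoeffding's inequality, a label is misread with probability at most $2T^{-4}$. By (4), values of $x$ that differ in one of their first $k$ digits are at least $6\eta_k/7$ apart. It therefore suffices to estimate $x$ within $\eta_k/4$, and this fails with probability at most $2T^{-4}$ after $a_k$ episodes.

Suppose first that all readings are replaced by the truth. The expected number of arms with label $u$ is at least $32BK$. Each tested arm is kept and free of defects with probability at least $1/(4B)$. By Chernoff's bound, at least $K$ kept arms are never discarded, except with probability $2e^{-K}$.

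A defect lowers the chance of passing the test. So, given everything used in the selection, a kept arm has each not yet revealed defect with probability at most $1/(2M)$. The expected total shortfall is at most
$$\frac{17BK}2+\frac K{2M}\sum_ka_k\theta_k+TKe^{-K}\le9BK+1 .$$

Now suppose $Z$ arms have some misreading. The tested set changes by at most $2Z$ arms and the kept set by at most $3Z$. Each episode after the tests thus loses at most a further $2Z$. In expectation this adds at most $4(M+1)NT^{-3}\le K$.

The arms are exchangeable given $u$, so Definition 4.2 yields
$$\mathbb E\,\mathrm{Reg}^\star(\boldsymbol P,T)\le10BK. \tag{5}$$

**Step 2: a learner must search at every scale.** Fix any learner, and let $W$ be its expected total shortfall. Let $X$ be the number of distinct arms it ever pulls. Let $X_k$ be the number of distinct $k$-matched arms it pulls by episode $b_k$.

An arm's bit $v$ has no effect before its first pull. This has two consequences. First, the expected number of responsive arms counted in $X_k$ is $\mathbb EX_k/B$. Second, since each pull of an unresponsive arm adds $\frac12$ to the shortfall,
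$$W\ge\tfrac12(1-1/B)\,\mathbb EX\ge\mathbb EX/4. \tag{6}$$

For an arm that is not $k$-matched, $d_k$ affects only the outcomes of pulls. Given all other parameters, Pinsker's inequality shows that changing $d_k$ changes the law of the first $b_k$ outcomes by at most
$$\tau=2\theta_k\sqrt{b_k}\le2\sqrt{3M}/B^2\le K/(2N)$$
in total variation.

Fix an episode $t\le b_k$. Let $E_i$ be the event that arm $i$ is responsive, is not $k$-matched, and is pulled in episode $t$. Then
$$\Pr(E_i\text{ and arm $i$ has }d_k=1)\ge\frac{\Pr(E_i)-\tau}{2M}.$$
Each such defective arm adds at least $\theta_k$ to the shortfall. Each unused pull and each pull of an unresponsive arm adds $\frac12\ge\theta_k/(2M)$. The remaining pulls go to responsive $k$-matched arms. So the expected shortfall in episode $t$ is at least
$$\frac{\theta_k}{2M}\Big(K-\frac{\mathbb EX_k}B-N\tau\Big)\ge\frac{\theta_k}{2M}\Big(\frac K2-\frac{\mathbb EX_k}B\Big).$$
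Sum this over the $2Ma_k$ episodes in $(Ma_k,b_k]$. These intervals are disjoint for different $k$, and $a_k\theta_k=B$. Hence
$$W\ge\sum_{k=1}^{M-1}\Big(\frac{BK}2-\mathbb EX_k\Big). \tag{7}$$

**Step 3: half of each search is wasted.** For $k<M$, let $X'_k$ count the arms in $X_k$ that are not $(k+1)$-matched. These sets are disjoint for different $k$, so $X\ge\sum_kX'_k$.

Consider a modified experiment in which all digits $\xi_j$ with $j>k$ are conditioned to be even. There, $u_{k+1}$ is independent of $u_1,\dots,u_k$, the labels, and the learner's run. So $X'_k-X_k/2$ has mean zero.

Pass to the true experiment one digit of one arm at a time, keeping only the first $b_k$ signal coins. Since $b_k\le b_{j-1}$, Lemma B.2 applies to each change. Either $m_j>b_k$ and the change has no effect, or it has total variation at most $4^{-\lceil3\log N\rceil}\le N^{-3}$.

There are at most $NM$ changes, and $X'_k-X_k/2$ ranges over an interval of length $N$. Therefore $\mathbb EX'_k\ge\mathbb EX_k/2-1$. With (6), this gives
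$$\sum_{k=1}^{M-1}\mathbb EX_k\le2\,\mathbb EX+2M\le8W+2M .$$

**Combining the steps.** Substituting into (7) gives $9W\ge(M-1)BK/2-2M$. The learner's expected regret is thus at least $W-1\ge MBK/20$. By (5), $\mathbb E[\mathrm{Reg}^\star+K]\le11BK$. Some realization of the instance therefore satisfies
$$\mathrm{Reg}_{\mathcal A}(\boldsymbol P,T)\ge\frac M{220}\big(\mathrm{Reg}^\star(\boldsymbol P,T)+K\big).$$
Since $M=\lfloor\rho/20\rfloor$, the theorem follows. $\square$

### B.6 Small Populations (Proposition 6.6)

Use the states *start*, *good* and *bad*, with reward 1 only in *good*, together with $n$ row states and $n$ absorbing column states. From *start*, an arm moves to *good* exactly when it is pulled and responsive, and to *bad* otherwise. It next moves to a uniformly random row, and then to a column according to its own stochastic matrix.

Let $J=\lfloor T^{1/8}\rfloor$. Choose the entries of the first $n-1$ columns from $\{0,\dots,J-1\}/(nJ)$. There are $J^{n(n-1)}\ge N$ such matrices, so we can give each arm a different one. Make each arm responsive independently with probability $1/(2T)$.

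A learner pulls at most $KT$ distinct arms at first steps. In expectation at most $K/2$ of them are responsive, so its expected reward is at most $KT/2$. By Chernoff's bound, $V^\star=K$ with probability at least $1-e^{-K/4}$. Some realization therefore gives the learner regret at least $KT/3$.

The oracle knows which matrices belong to responsive arms. It stays passive for $\lceil\sqrt T\rceil$ episodes and estimates the probabilities of the row–column pairs, which lie on a grid of spacing $1/(n^2J)$. It identifies every arm except with probability
$$2Nn^2\exp\big(-\sqrt T/(2n^4J^2)\big)\le1/T,$$
and then plays optimally. So $\mathrm{Reg}^\star+K\le3K\sqrt T$ on every realization, which proves the claim. $\square$
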